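# THE STATIONARY BOOTSTRAP'S VARIANCE: EXACT CONDITIONS AND A SECOND-ORDER TERM

Claude

*Autonomous unpublished manuscript*

Nordman [*Ann. Statist.* **37** (2009) 359–370] found the first-order variance of the stationary bootstrap under summability assumptions on covariances and cumulants. We give a necessary and sufficient spectral condition for his formula, valid for all linear processes and for processes obeying a weaker cumulant bound. The characterization extends to antipersistent and moderately long memory. It rests on a finite sample approximation whose relative error is bounded uniformly over all stationary Gaussian processes. Under Nordman's assumptions on the process, we also obtain the next term of the variance, which separates the stationary bootstrap from the nonoverlapping block bootstrap.

**1. Introduction.** The stationary bootstrap (SB) of Politis and Romano [14] resamples a time series $X_1,\dots,X_n$ in blocks of geometric length with mean $\ell$. Let $\hat\sigma^2_{\ell,SB}$ be the resulting estimator of $\sigma_n^2=n\operatorname{Var}(\bar X_n)$. Write $r(k)$ for the covariances of the series, $f$ for its spectral density and $\operatorname{cu}$ for a joint cumulant. Correcting a calculation of Lahiri [11], Nordman [13] proved that

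$$\operatorname{Var}(\hat\sigma^2_{\ell,SB})=2\sigma^4\,\ell/n+o(\ell/n),\qquad \sigma^2=\lim_{n\to\infty}\sigma_n^2,\tag{1}$$

when $\ell\to\infty$, $\ell\log n/n\to0$ and

$$\text{A.1: }\sum_{k}|k\,r(k)|<\infty,\qquad \text{A.2: }\sum_{t_1,t_2,t_3}|\operatorname{cu}(X_0,X_{t_1},X_{t_2},X_{t_3})|<\infty .$$

The nonoverlapping block bootstrap (NBB) of Carlstein [3] has the same expansion. This leaves two questions. For which processes is (1) true, and which of the two methods has the smaller variance?

For the first question, suppose that $0<\sigma^2<\infty$ and that the process is linear or satisfies a weakened form of A.2. We show that (1) holds for all $\ell\to\infty$ with $\ell=o(n)$ *if and only if* a spectral density exists and

$$\int_{-\pi}^{\pi}f^2(\omega)\,d\omega<\infty,\qquad \lim_{y\downarrow0}\frac1y\int_0^y\{2\pi f(\omega)-\sigma^2\}^2\,d\omega=0.\tag{2}$$

This is a special case of a characterization for every memory parameter $d\in(-1/2,1/4)$. For $d\in[1/4,1/2)$ we find the variance under a sufficient condition only.

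For the second question, we reduce the remainder in (1) to $o(1/n)$ with no assumption on the process beyond A.1–A.2. When $\ell\to\infty$ and $\ell^2=o(n)$, it follows that

$$n\{\operatorname{Var}(\hat\sigma^2_{\ell,SB})-\operatorname{Var}(\hat\sigma^2_{\ell,NBB})\}\to\sigma^2(4G-\sigma^2),\qquad G=\sum_k|k|r(k).\tag{3}$$

The proof in [13] expands covariances of Fourier transforms, and its error bounds require A.1. We instead compare the SB estimator with the sample variance of an exponentially smoothed series. The link between geometric lag weights and such smoothing is classical. The additional step here is to bound the effect of wrapping the data around a circle by using stationarity alone.

Section 2 states the large sample results. Section 3 gives the approximation for arbitrary covariances and derives the first-order results from it. Section 4 proves that approximation, and Section 5 proves the second-order expansions.

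Several earlier results are closely related. Sufficient conditions for the analogue of (1) for lag window estimators appear in Andrews [1] and Liu and Wu [12]. Velasco and Robinson [15] give higher-order expansions for Gaussian series with locally smooth spectra. Chien, Goldsman and Melamed [4] expand the variance of batch means, and Kiefer and Vogelsang [9] treat bandwidths proportional to $n$. Under long memory, blocks of fixed length are analyzed in [10, 16], and Kang, Kim and Im [8] study the SB estimator. Giraitis and Koul [6] treat weighted sums of periodogram ordinates, of which the SB estimator is one, for linear processes with regular spectra and short, long or negative memory. To our knowledge, the characterization in Theorem 1, the SB expansions in Theorem 3 and the uniform approximation in Theorem 4 are new.

## 2. Variance of the stationary bootstrap in large samples.

2.1. *The estimators.* Throughout, $\{X_t\}$ is real and strictly stationary with $\mathrm EX_0^4<\infty$, and $r(k)=\int_{-\pi}^{\pi}e^{\imath k\omega}\,dF(\omega)$ for a symmetric measure $F$. Let $1<\ell\le n$ and $q=1-1/\ell$. By Lemma 1 of [14],

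$$\hat\sigma^2_{\ell,SB}=\frac1n\sum_{s,t=1}^nq_{|s-t|,n}(X_s-\bar X_n)(X_t-\bar X_n),\qquad q_{k,n}=\Big(1-\frac kn\Big)q^k+\frac knq^{n-k}.\tag{4}$$

For integer $\ell$, let $b=\lfloor n/\ell\rfloor$ and $Y_i=\ell^{-1/2}\sum_{t=(i-1)\ell+1}^{i\ell}X_t$. The NBB estimator is $\hat\sigma^2_{\ell,NBB}=b^{-1}\sum_{i=1}^b(Y_i-\bar Y_b)^2$. Both estimators are location invariant, so we take $\mathrm EX_0=0$. A sequence $\ell=\ell_n$ is called *admissible* if $\ell\to\infty$ and $\ell/n\to0$.

2.2. *First-order variance.* Put $\sigma_x=\sigma_{\lfloor x\rfloor}$ for real $x\ge1$, and define

$$N(m)=\sum_{|j|,|k|\le m}\ \sum_{h\in\mathbb Z}|\operatorname{cu}(X_0,X_j,X_h,X_{h+k})|.$$

We use two conditions.

B.1: The sequence $\sigma_m^2$ is positive and regularly varying with index $2d$, where $|d|<1/2$.

B.2: Either (a) $X_t=\sum_{j\in\mathbb Z}a_j\xi_{t-j}$, where $\sum a_j^2<\infty$ and the $\xi_j$ are i.i.d. with mean 0, variance 1 and finite fourth moment; or (b) $N(m)=o(m\min_{k\le m}\sigma_k^4)$.

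Every Gaussian process satisfies B.2(b). If $\sigma_m^2$ has a finite positive limit, then $d=0$ and B.2(b) reads $N(m)=o(m)$, whereas A.2 says that $N(m)=O(1)$. Let

$$c_d=\frac{\Gamma(2+2d)\cos(\pi d)}{2\pi},\qquad \lambda_d=16\pi c_d^2\,\Gamma(\tfrac12-2d)\,\Gamma(\tfrac32+2d)\quad(d<\tfrac14).$$

In particular, $c_0=1/(2\pi)$ and $\lambda_0=2$.

THEOREM 1. *Assume* B.1–B.2 *with $d<1/4$. For every admissible sequence,*

$$\mathrm E\hat\sigma^2_{\ell,SB}\sim\Gamma(2+2d)\sigma_\ell^2,\qquad \liminf_{n\to\infty}\frac{n\operatorname{Var}(\hat\sigma^2_{\ell,SB})}{\ell\sigma_\ell^4}\ge\lambda_d .$$

*Moreover, the following are equivalent.*

(i) *$\operatorname{Var}(\hat\sigma^2_{\ell,SB})\sim\lambda_d\sigma_\ell^4\,\ell/n$ for every admissible sequence.*

(ii) *The same relation holds for every integer sequence $\ell\to\infty$ with $\ell=O(n^{1/3})$.*

(iii) *$F$ has a square integrable density $f$, and*

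$$\lim_{m\to\infty}\int_0^1\{\sigma_m^{-2}f(x/m)-c_dx^{-2d}\}^2\,dx=0 .$$

For stronger memory the order of the variance changes. For $d>1/4$, set $k(x,y)=|x-y|^{2d-1}$, $\bar k(x)=\int_0^1k(x,y)\,dy$ and

$$J_d=\int_0^1\!\!\int_0^1\Big\{k(x,y)-\bar k(x)-\bar k(y)+\int_0^1\bar k\Big\}^2dx\,dy\in(0,\infty).$$

This centered kernel also arises for sample autocovariances; see Hosking [7].

THEOREM 2. *Assume* B.2 *and $r(k)\sim ck^{2d-1}$ as $k\to\infty$, with $c>0$ and $1/4\le d<1/2$. For every admissible sequence,*

$$\operatorname{Var}(\hat\sigma^2_{\ell,SB})\sim\begin{cases}16c^2\ell^2n^{-1}\log(n/\ell),&d=1/4,\\ 8c^2J_d\,\ell^2n^{4d-2},&d>1/4.\end{cases}$$

REMARK 1. If $\sigma_m^2\to\sigma^2\in(0,\infty)$, condition (iii) is (2). It permits nonsummable covariances and square integrable poles away from zero. Boundedness of $f$ does not suffice. For example, the Gaussian process with $2\pi f(\omega)=1+\cos(1/\omega)$ has $\sigma_m^2\to1$ by (8) below, but the limit in (2) is $1/2$. The lower bound in Theorem 1 shows that, under B.2, formula (1) can fail only by understating the variance.

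REMARK 2. Suppose that $\mathrm E|X_0|^\nu<\infty$ for some $\nu>4$ and that the strong mixing coefficients satisfy $\alpha(k)=o(k^{-2\nu/(\nu-4)})$. A fourth cumulant whose ordered indices have largest gap $g$ is $O(\alpha(g)^{1-4/\nu})=o(g^{-2})$; see the proof of Lemma 1 in [1]. The sum $N(m)$ has $O(\min(g,m)^2)$ terms with largest gap $g\ge1$, so $N(m)=o(m)$. The covariances are summable, so $f$ is continuous. Hence, if $f(0)>0$, formula (1) holds for every admissible sequence. The usual criterion for A.2, namely $\sum k^2\alpha(k)^{1-4/\nu}<\infty$, requires a decay exponent above $3\nu/(\nu-4)$. Section 3.3 shows that the exponent $2\nu/(\nu-4)$ cannot be lowered and that $N(m)=o(m)$ cannot be relaxed to $N(m)=O(m)$.

2.3. *Second-order variance.* Under A.1–A.2, let $\sigma^2=2\pi f(0)\ge0$ and $K=\sum_{t_1,t_2,t_3}\operatorname{cu}(X_0,X_{t_1},X_{t_2},X_{t_3})$. Define

$$w=\sum_{k=0}^{n-1}q_{k,n},\qquad \tau=\frac1n\sum_{k=0}^{n-1}(q_{k,n}-w/n)^2 .$$

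These numbers depend only on $n$ and $\ell$.

THEOREM 3. *Assume* A.1–A.2.

(i) *Uniformly over $1<\ell\le n$,*

$$\operatorname{Var}(\hat\sigma^2_{\ell,SB})=2\sigma^4\tau+O(1/n),\qquad n\tau=\ell-\tfrac12+O(1/\ell+\ell^2/n).$$

*For every admissible sequence,*

$$\operatorname{Var}(\hat\sigma^2_{\ell,SB})=2\sigma^4\tau+K/n+o(1/n).$$

(ii) *Whenever $\ell\to\infty$ with $\ell\le n$,*

$$\mathrm E\hat\sigma^2_{\ell,SB}-\sigma_n^2=-\frac wn\sigma_n^2-G\Big(\frac1\ell+\frac{1-q^n}{n}\Big)+o(1/\ell).$$

(iii) *The limit* (3) *holds for integers $\ell\to\infty$ with $\ell^2=o(n)$.*

(iv) *Suppose also that $\sum k^2|r(k)|<\infty$, $G\ne0$ and $\sigma^2>0$, and put $G_2=\sum_kk^2r(k)$. For integers $\ell\sim(G^2n/\sigma^4)^{1/3}$, the first-order optimal length for both methods, the mean squared errors satisfy*

$$n\{MSE(\hat\sigma^2_{\ell,SB})-MSE(\hat\sigma^2_{\ell,NBB})\}\to6\sigma^2G-\sigma^4G_2/G .$$

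REMARK 3. Parts (i)–(ii) contain Theorem 1 of [13], including the case $f(0)=0$. Neither comparison with the NBB involves the cumulants. For an AR(1) series with coefficient $\phi$, we have $G/\sigma^2=2\phi/(1-\phi^2)$ and, if $\phi\neq0$, $G_2/G=(1+\phi)/(1-\phi)$. Thus the SB eventually has the smaller variance if $\phi<\sqrt{17}-4\approx0.123$. It has the smaller mean squared error in (iv) if $0\ne\phi<5-\sqrt{24}\approx0.101$. Above each threshold the comparison is reversed.

**3. A variance formula for arbitrary covariances.** Let $X=(X_1,\dots,X_n)'$ have covariance matrix $\Sigma$. Since $q_{k,n}=q_{n-k,n}$, the matrix $(q_{|s-t|,n})$ is circulant with row sums $w\le2\ell$. Hence (4) equals $X'AX$, where

$$A_{st}=n^{-1}(q_{|s-t|,n}-w/n),\qquad |A_{st}|\le1/n.\tag{5}$$

Its variance is $\Phi+\Psi$, where

$$\Phi=2\operatorname{tr}(A\Sigma A\Sigma),\qquad \Psi=\sum_{s,t,s',t'}A_{st}A_{s't'}\operatorname{cu}(X_s,X_t,X_{s'},X_{t'}).\tag{6}$$

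We call $\Phi$ the Gaussian part, since $\Psi=0$ for Gaussian series.

Define $U_t=(1-q^2)^{1/2}\sum_{k\ge0}q^kX_{t-k}$. This series has covariances

$$\rho(h)=\sum_kq^{|k|}r(h+k)=\int e^{\imath h\omega}P(\omega)\,dF(\omega),\qquad P(\omega)=\frac{1-q^2}{|1-qe^{\imath\omega}|^2}.$$

From $|1-qe^{\imath\omega}|^2=\ell^{-2}+4q\sin^2(\omega/2)$, we have

$$C^{-1}\ell\le(1+\ell^2\omega^2)P(\omega)\le C\ell,\qquad|\omega|\le\pi.\tag{7}$$

Here and below, $C$ is a constant free of $n$ and $\ell$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Put

$$\Pi=I-n^{-1}\mathbf 1\mathbf 1',\qquad R=(\rho(s-t))_{s,t=1}^n,\qquad M=\Pi R\Pi,\qquad \eta=\frac{2q^2\{\rho(0)-\rho(n)\}}{1-q^2}.$$

THEOREM 4. *Let $\Lambda=2n^{-2}(\|M\|^2+\eta^2)$. There is an absolute constant $C$ such that, for every spectral measure $F$ and all $1<\ell\le n$,*

$$|\Phi-\Lambda|\le C(\ell/n)^{1/2}\Lambda,\qquad |\mathrm E\hat\sigma^2_{\ell,SB}-\rho(0)+\operatorname{Var}(\bar U_n)|\le C(\ell/n)^{1/2}\rho(0).$$

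The term $\eta$ is the cost of joining the two ends of the sample, and it can dominate. For differenced standard Gaussian white noise, $\rho(0)=2/\ell$ and $\rho(h)=-q^{|h|-1}/\ell^2$ for $h\neq0$. Theorem 4 then gives $\operatorname{Var}(\hat\sigma^2_{\ell,SB})\sim8/(n\ell^2)+8/n^2$ for admissible $\ell$.

The next lemma controls $\Psi$. It is proved, with Theorem 4, in Section 4.

LEMMA 1. *For all $1<\ell\le n$,*

$$|\Psi|\le\frac1{n\ell}\sum_{m\ge0}q^mN(m)+\frac{C\ell N(n)}{n^2}.$$

*Under* B.2(a), *we also have $|\Psi|\le C\rho(0)^2(1/n+\ell^2/n^2)$.*

3.1. *Derivation of Theorem 1.* We use Theorem 1.1 of Deligiannidis and Utev [5]. In our notation it states that, for $|d|<1/2$ and positive slowly varying $L$,

$$\sigma_m^2\sim m^{2d}L(m)\ \ (m\to\infty)\iff F[-y,y]\sim\frac{2c_d}{1-2d}\,y^{1-2d}L(1/y)\ \ (y\downarrow0).\tag{8}$$

*Step 1: Rescaling.* This step applies to all $|d|<1/2$. On $[-\pi\ell,\pi\ell]$ define

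$$F_\ell(B)=\ell\sigma_\ell^{-2}F(B/\ell),\qquad p_\ell(x)=\ell^{-1}P(x/\ell),\qquad d\mu_\ell=p_\ell\,dF_\ell .$$

Then $\rho(h)=\sigma_\ell^2\int e^{\imath hx/\ell}d\mu_\ell(x)$. As $\ell\to\infty$, (8) shows that $F_\ell$ converges vaguely to $c_d|x|^{-2d}dx$. Also, $p_\ell(x)\to2/(1+x^2)$ locally uniformly.

Fix $0<\theta<1+2d$. Potter's bounds ([2], Theorem 1.5.6) give $F_\ell[-x,x]\le Cx^{1-2d+\theta}$ for $x\ge1$ and large $\ell$. Summing over dyadic intervals and using (7), we get $\mu_\ell\{|x|>T\}\le CT^{-1-2d+\theta}$ for $T\geq1$. Therefore

$$\mu_\ell\to\varphi(x)\,dx\quad\text{weakly},\qquad \varphi(x)=\frac{2c_d|x|^{-2d}}{1+x^2}.\tag{9}$$

Beta integrals give $\int\varphi=\Gamma(2+2d)$ and, for $d<1/4$, $4\pi\int\varphi^2=\lambda_d$. In particular, $\rho(0)\sim\Gamma(2+2d)\sigma_\ell^2$.

Now let $\ell$ be admissible. Lemma 1 gives $\Psi=o(\sigma_\ell^4\ell/n)$. Under B.2(a) this is immediate. Under B.2(b), use the monotonicity of $N$ to get $N(m)=o(\sigma_\ell^4)\max(m,\ell)$ uniformly in $m$. Since $0\le\eta\le2\ell\rho(0)$, Theorem 4 yields

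$$\operatorname{Var}(\hat\sigma^2_{\ell,SB})=\{2+o(1)\}n^{-2}\|M\|^2+o(\sigma_\ell^4\ell/n).\tag{10}$$

*Step 2: The mean and the lower bound.* The limit in (9) has no atom at zero, so

$$\sigma_\ell^{-2}\operatorname{Var}(\bar U_n)\le\int\min\{1,(\pi\ell/(nx))^2\}\,d\mu_\ell(x)\to0 .$$

The assertion about the mean follows from Theorem 4. Next, $M_{st}=\operatorname{Cov}(U_s-\bar U_n,U_t-\bar U_n)$, so

$$|M_{st}-\rho(s-t)|\le3\{\rho(0)\operatorname{Var}(\bar U_n)\}^{1/2}.\tag{11}$$

By (9), the Fourier transform of $\mu_\ell$ converges locally uniformly to $\hat\varphi(y)=\int e^{\imath xy}\varphi(x)\,dx$. Retaining only the entries with $|s-t|\le T\ell$ gives

$$\liminf_{n\to\infty}\frac{\|M\|^2}{n\ell\sigma_\ell^4}\ge\int_{-T}^T\hat\varphi^2(y)\,dy .$$

As $T\to\infty$, the right side tends to $2\pi\int\varphi^2=\lambda_d/2$. By (10), this proves the lower bound.

*Step 3:* (iii) *implies* (i). Set $f_\ell(x)=\sigma_\ell^{-2}f(x/\ell)$ and $\varphi_\ell=p_\ell f_\ell$, both extended by zero outside $[-\pi\ell,\pi\ell]$. Apply (iii) with $m=\lfloor\ell/T\rfloor$, change variables and use B.1. This shows that $f_\ell\to c_d|x|^{-2d}$ in $L^2[-T,T]$ for each $T$.

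It follows that $\int_0^yf^2\sim c_d^2\,y\,\sigma_{1/y}^4/(1-4d)$ as $y\downarrow0$, which is regularly varying with index $1-4d$. Potter's bounds and (7) now give $\int_{|x|>T}\varphi_\ell^2\le CT^{-3-4d+\theta}$. Hence $\varphi_\ell\to\varphi$ in $L^2(\mathbb R)$. By Parseval's identity,

$$n^{-1}\|M\|^2\le\sum_h\rho(h)^2=2\pi\ell\sigma_\ell^4\int\varphi_\ell^2.\tag{12}$$

Together with (10) and Step 2, this proves (i). Clearly (i) implies (ii).

*Step 4:* (ii) *implies* (iii). Fix an integer $m\ge2$, take $\ell=m$, and put $s_m=(m\sigma_m^4)^{-1}\sum_h\rho(h)^2\in[0,\infty]$. By (8), $F\{0\}=0$, so $\operatorname{Var}(\bar U_n)\to0$ as $n\to\infty$ with $m$ fixed. Thus (11) gives $\liminf_n\|M\|^2/(nm\sigma_m^4)\ge s_m$.

Choose strictly increasing integers $n_m\ge m^3$ such that, with $\ell=m$,

$$\frac{\|M\|^2}{nm\sigma_m^4}\ge\min(s_m,m)-\frac1m\qquad\text{for all }n\ge n_m .$$

Define $\ell_n=m$ for $n_m\le n<n_{m+1}$. Applying (ii) and (10) to this sequence shows that $\limsup_ms_m\le\lambda_d/2$.

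For large $m$, the measure $P\,dF$ therefore has square summable Fourier coefficients, and hence a square integrable density. By (7), so does $F$. The equality in (12) then gives $\limsup_m\int\varphi_m^2\le\int\varphi^2$. This bound and (9) imply that $\varphi_m\to\varphi$ weakly in $L^2(\mathbb R)$. Consequently,

$$\limsup_m\int(\varphi_m-\varphi)^2=\limsup_m\int\varphi_m^2-\int\varphi^2\le0 .$$

On $[0,1]$, the functions $p_m$ converge uniformly to a function bounded away from zero. Dividing by $p_m$ gives (iii). □

3.2. *Derivation of Theorem 2.* Here $\sigma_m^2\sim cm^{2d}/\{d(2d+1)\}$, so (10) applies. Its remainder $o(\ell^{1+4d}/n)$ is negligible in both cases. We claim that

$$|\rho(h)|\le C\ell(\ell+|h|)^{2d-1},\qquad \rho(h)\sim2c\ell|h|^{2d-1}\quad\text{as }\ell\to\infty,\ |h|/\ell\to\infty.\tag{13}$$

Splitting at $|h+k|=\ell$ shows that $\sum_kq^{|k|/2}|r(h+k)|\le C\ell^{2d}$ for all $h$. This proves the bound for $|h|\le\ell$. For fixed $0<\theta\le1/2$, it also shows that the terms with $|k|>\theta|h|$ contribute at most $C\ell^{2d}e^{-\theta|h|/(2\ell)}$ to $\rho(h)$. In the remaining terms, $|h+k|$ lies between $(1-\theta)|h|$ and $(1+\theta)|h|$, and the weights sum to at most $2\ell$. They sum to $2\ell\{1+o(1)\}$ in the stated limit. Taking $\theta=1/2$ gives the bound, and letting $\theta\downarrow0$ gives the equivalence.

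If $d=1/4$, then (13) gives

$$\|R\|^2=\sum_{|h|<n}(n-|h|)\rho(h)^2\sim8c^2n\ell^2\log(n/\ell).$$

The absolute row sums of $R$, and hence its operator norm, are $O(\ell n^{1/2})$. Since $R-M=(I-\Pi)R+\Pi R(I-\Pi)$ and $I-\Pi$ has rank one, $\|R-M\|=O(\ell n^{1/2})$. Thus $\|M\|\sim\|R\|$, and (10) gives the result.

If $d>1/4$, the step functions $\rho(\lceil nx\rceil-\lceil ny\rceil)/(2c\ell n^{2d-1})$ converge to $k(x,y)$ in $L^2([0,1]^2)$, by (13) and dominated convergence. Centering in both variables is an orthogonal projection of this space, and it acts on these step functions as $R\mapsto\Pi R\Pi$. Hence $\|M\|^2\sim4c^2J_d\ell^2n^{4d}$, and (10) again applies. □

3.3. *Sharpness in Remark 2.* Fix $\nu>4$ and $0<\theta<2/(\nu-4)$, and put $a=2+4\theta$. Attach independent variables $\xi_I$ to the finite nonempty intervals $I\subset\mathbb Z$. Let $\xi_I$ be the difference of two independent Poisson variables, each with mean $|I|^{-a-2}/2$, and define

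$$X_t=\sum_{I\ni t}|I|^\theta\xi_I .$$

Since $\nu\theta<a$, Rosenthal's inequality gives $\mathrm E|X_0|^\nu<\infty$. Deleting the intervals that contain both $0$ and $k$ makes $\{X_t\}_{t\le0}$ and $\{X_t\}_{t\ge k}$ independent. The deletion changes the process with probability at most $\sum_{m>k}m^{-a-1}$, so $\alpha(k)=O(k^{-a})$.

The second and fourth cumulants of $\xi_I$ both equal $|I|^{-a-2}$. Hence $0<r(k)=O(k^{-2-2\theta})$, so A.1 holds and $\sigma^2>0$. A fourth cumulant of $X$ whose indices have diameter $g$ equals $\sum_{m>g}(m-g)m^{-4}=O(g^{-2})$. The count in Remark 2 then gives $N(m)=O(m)$.

Let $\ell$ be admissible. For large $n$, (5) gives $nA_{st}\ge1/4$ whenever $|s-t|\le\ell$. There are then at least $n\ell/2$ intervals in $\{1,\dots,n\}$ of length at most $\ell$. Writing $\mathbf 1_I$ for the indicator vector of $I\cap\{1,\dots,n\}$, we obtain

$$\Psi=\sum_I|I|^{-4}(\mathbf 1_I'A\mathbf 1_I)^2\ge\frac{\ell}{32n}.$$

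Theorem 1, applied to the Gaussian process with the same covariances, gives $\Phi\sim2\sigma^4\ell/n$. So (1) fails for *every* admissible sequence. The exponent $a$ can be taken arbitrarily close to $2\nu/(\nu-4)$.

**4. Proofs of Theorem 4 and Lemma 1.** Write $\varepsilon=\ell/n$ and $U=(U_1,\dots,U_n)'$. The following inequality takes the place of assumptions on the covariances.

LEMMA 2. *Let $z_0,\dots,z_n$ be real with $\sum z_t=0$, and put $|z|_1=\sum|z_t|$. For an absolute constant $C$,*

$$\Big|\operatorname{Cov}\Big(\Pi U,\sum_{t=0}^nz_tU_t\Big)\Big|\le Cn^{-1/2}|z|_1\|M\|.$$

PROOF. Let $\mathcal R=(\rho(s-t))_{s,t\in\mathbb Z}$. For finitely supported symmetric matrices, put $\langle B_1,B_2\rangle=\operatorname{tr}(B_1\mathcal RB_2\mathcal R)$. This is a semi-inner product, invariant under a common shift of the indices. On nonnegative definite matrices it is increasing in each argument.

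For an integer interval $J$, let $\Pi_J$ be the orthogonal projection onto the vectors supported in $J$ with sum zero. Thus $y'\Pi_Jy=\min_a\sum_{t\in J}(y_t-a)^2$, and $\Pi_J$ increases with $J$. If $|J|=n$, then $\langle\Pi_J,\Pi_J\rangle=\|M\|^2$.

Now take $J=\{1,\dots,2n\}$. It is covered by the intervals $I_i=\{1,\dots,n\}+i\lfloor n/2\rfloor$, $0\le i\le3$. For a vector $y$, let $m_i$ be its mean on $I_i$ and let $Q_i=y'\Pi_{I_i}y$. Consecutive intervals share at least $n/2$ points, so $n(m_i-m_{i+1})^2\le4(Q_i+Q_{i+1})$. It follows that

$$y'\Pi_Jy\le\sum_i\{Q_i+n(m_i-m_0)^2\}\le C\sum_iQ_i .$$

Hence $\Pi_J\le C\sum_i\Pi_{I_i}$, and the triangle inequality gives $\langle\Pi_J,\Pi_J\rangle\le C\|M\|^2$.

For $1\le a\le n$, let $z^{(a)}$ be $z$ shifted by $a$. It lies in the range of $\Pi_J$, so Young's convolution inequality gives $\sum_az^{(a)}z^{(a)\prime}\le|z|_1^2\Pi_J$. The square of the norm to be bounded is $\langle\Pi_{I_0},zz'\rangle$. Since $I_0+a\subset J$, shift invariance gives

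$$n\langle\Pi_{I_0},zz'\rangle=\sum_{a=1}^n\langle\Pi_{I_0+a},z^{(a)}z^{(a)\prime}\rangle\le|z|_1^2\langle\Pi_J,\Pi_J\rangle\le C|z|_1^2\|M\|^2.\qquad\square$$

PROOF OF THEOREM 4. All constants in this proof are absolute. Let $\omega_j=2\pi j/n\in(-\pi,\pi]$ be the Fourier frequencies, and let $e_j=n^{-1/2}(e^{\imath t\omega_j})_{t=1}^n$. By (5),

$$A=\frac1n\sum_{j\ne0}W_je_je_j^*,\qquad W_j=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)q^{|k|}e^{\imath k\omega_j}.$$

With $\zeta=qe^{\imath\omega_j}$ we have $\zeta^n=q^n$. Summing the series gives

$$W_j=P(\omega_j)-\frac{2(1-q^n)}n\operatorname{Re}\frac{\zeta}{(1-\zeta)^2},\qquad\text{so that}\qquad|W_j-P(\omega_j)|\le\varepsilon P(\omega_j).\tag{14}$$

Define $\tilde U_t$ in the same way as $U_t$, but from the periodic extension of $X_1,\dots,X_n$. Then $\tilde U=(\tilde U_1,\dots,\tilde U_n)'=HX$, where $H$ is circulant and its eigenvalues have squared moduli $P(\omega_j)$. By (14),

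$$(1-\varepsilon)n^{-1}H'\Pi H\le A\le(1+\varepsilon)n^{-1}H'\Pi H.\tag{15}$$

Multiply on both sides by $\Sigma^{1/2}$. The trace and the Frobenius norm are increasing on nonnegative definite matrices, so

$$\Phi=2n^{-2}\{1+O(\varepsilon)\}\|\operatorname{Cov}(\Pi\tilde U)\|^2,\qquad \mathrm E\hat\sigma^2_{\ell,SB}=n^{-1}\{1+O(\varepsilon)\}\mathrm E|\Pi\tilde U|^2.\tag{16}$$

For $1\le t\le n$, both $U_t$ and $\tilde U_t$ satisfy the recursion $Z_t=qZ_{t-1}+(1-q^2)^{1/2}X_t$. Since $\tilde U_0=\tilde U_n$, we obtain

$$\tilde U=U+Du,\qquad u=(q,\dots,q^n)',\qquad D=\frac{U_n-U_0}{1-q^n}.\tag{17}$$

Put $v=\Pi u$, $\delta=\operatorname{Var}(D)$ and $y=\operatorname{Cov}(\Pi U,D)$. Then

$$\operatorname{Cov}(\Pi\tilde U)=M+\delta vv'+vy'+yv'.$$

Using $q^n\le\varepsilon/e$, $\mathbf 1'u\le q\ell$ and $\ell/2\le(1-q^2)^{-1}\le\ell$, we find

$$|v|^2\le q^2\ell,\qquad|v|_1\le2q\ell,\qquad\delta q^2\ell\le C\eta,\qquad\delta|v|^2=\{1+O(\varepsilon)\}\eta .$$

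Lemma 2 applies to both $D$ and $v'U$. It gives $|y|\le Cn^{-1/2}\|M\|$ and $|Mv|\le Cn^{-1/2}q\ell\|M\|$. Therefore

$$\|vy'+yv'\|\le C\varepsilon^{1/2}\|M\|,\qquad0\le\delta\,v'Mv\le C\varepsilon^{1/2}\eta\|M\|.$$

Since $\|M+\delta vv'\|^2=\|M\|^2+\delta^2|v|^4+2\delta v'Mv$, we conclude that

$$\|\operatorname{Cov}(\Pi\tilde U)\|^2=\{1+O(\varepsilon^{1/2})\}(\|M\|^2+\eta^2).$$

With (16), this proves the first assertion. The second follows from (16), (17) and the Cauchy–Schwarz inequality, because $n^{-1}\mathrm E|\Pi U|^2=\rho(0)-\operatorname{Var}(\bar U_n)$ and $n^{-1}\delta|v|^2\le C\varepsilon\rho(0)$. □

PROOF OF LEMMA 1. Put $B_{st}=q^s+q^t+2\varepsilon$. Since $n-|s-t|\ge\min(s,t)$, (5) gives $n|A_{st}|\le\min(1,q^{|s-t|}+B_{st})$. Hence

$$n^2|A_{st}A_{s't'}|\le q^{\max(|s-t|,|s'-t'|)}+B_{st}+B_{s't'}.$$

Insert this in (6). As $q^k=\ell^{-1}\sum_{m\ge k}q^m$, the first term contributes at most $(n\ell)^{-1}\sum_mq^mN(m)$. When any one index is fixed, the absolute cumulants sum to at most $N(n)$. The other two terms therefore contribute at most $C\ell N(n)/n^2$.

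Under B.2(a), write $X=\sum_ib_i\xi_i$ with $b_i\in\mathbb R^n$, and $U_t=\sum_i\beta_{t-i}\xi_i$ with $\sum_i\beta_i^2=\rho(0)$. If $\kappa$ is the fourth cumulant of $\xi_0$, then $\Psi=\kappa\sum_i(b_i'Ab_i)^2$. Use (15) and compare the coefficients of $\xi_i$ in (17) to get

$$0\le b_i'Ab_i\le\frac2n|Hb_i|^2\le\frac Cn\Big\{\sum_{t=1}^n\beta_{t-i}^2+\ell(\beta_{n-i}^2+\beta_{-i}^2)\Big\}.$$

The sum over $t$ is at most $\rho(0)$ for each $i$, and its total over $i$ is $n\rho(0)$. Also, $\sum_i\beta_i^4\le\rho(0)^2$. Squaring and summing over $i$ proves the second bound. □

**5. Proof of Theorem 3.** For (i), write $\Sigma=\sigma^2I+\Delta$. Since $\operatorname{tr}(A^2)=\tau$ by (5),

$$\Phi=2\sigma^4\tau+4\sigma^2\operatorname{tr}(A^2\Delta)+2\operatorname{tr}(A\Delta A\Delta).$$

For $a=0,1,2$, (7) and (14) give $W_j^2|\omega_j|^a\le C\ell^{2-a}/(1+\ell^2\omega_j^2)$. Comparison with an integral yields

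$$\frac1n\sum_{j\ne0}W_j^2|\omega_j|^a\le C\ell^{1-a}.\tag{18}$$

Now $e_j^*\Delta e_j=\sum_kr(k)\{(1-|k|/n)_+\cos(k\omega_j)-1\}$. The expression in braces is at most $|k|/n+\min(|k\omega_j|,k^2\omega_j^2)$ in absolute value. Thus

$$|\operatorname{tr}(A^2\Delta)|\le\frac Cn\sum_k|r(k)|\{\varepsilon|k|+\min(|k|,k^2/\ell)\}.\tag{19}$$

The Toeplitz matrix $\Delta$ has symbol $2\pi f(\omega)-\sigma^2$, whose modulus is at most $C|1-e^{\imath\omega}|$ under A.1. Let $K_n$ be the Fejér kernel with integral one. Bessel's inequality gives

$$|\Delta e_j|^2\le C\int_{-\pi}^{\pi}|1-e^{\imath\omega}|^2K_n(\omega-\omega_j)\,d\omega=2C\{1-(1-n^{-1})\cos\omega_j\}\le C(\omega_j^2+2/n).$$

By (18),

$$0\le\operatorname{tr}(A\Delta A\Delta)\le\operatorname{tr}(A^2\Delta^2)\le Cn^{-1}(1/\ell+\varepsilon).\tag{20}$$

The bounds (19)–(20) are $O(1/n)$ uniformly. By A.1 and dominated convergence, they are $o(1/n)$ for admissible $\ell$.

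By (5) and A.2, $|\Psi|\le C/n$. For admissible $\ell$, we have $nA_{st}\to1$ at each fixed lag $s-t$, so dominated convergence gives $n\Psi\to K$. This proves both variance statements.

To expand $\tau$, note that $P(\omega_j)=(1-q^n)^{-1}\sum_{k=0}^{n-1}(q^k+q^{n-k})e^{\imath k\omega_j}$. Parseval's identity and $q^n\le C\varepsilon^2$ give

$$\frac1n\sum_jP(\omega_j)^2=\frac{1+q^2}{1-q^2}\cdot\frac{1+q^n}{1-q^n}+\frac{2nq^n}{(1-q^n)^2}=\ell-\frac12+O\Big(\frac1\ell+\frac{\ell^2}n\Big).$$

By (14), removing the term $j=0$ and replacing $P(\omega_j)$ by $W_j$ changes this by $O(\ell^2/n)$. The result is $n\tau$, so (i) is proved.

For (ii), (5) gives the exact formula

$$\mathrm E\hat\sigma^2_{\ell,SB}-\sigma_n^2=-\frac wn\sigma_n^2-\sum_kh_{|k|}r(k),\tag{21}$$

where $h_k=0$ for $k\ge n$ and otherwise

$$h_k=\Big(1-\frac kn\Big)\Big\{\Big(1-\frac kn\Big)(1-q^k)+\frac kn(1-q^{n-k})\Big\}.$$

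We have $0\le h_k\le2k/\ell$. For fixed $k$, also $h_k=k\{1/\ell+(1-q^n)/n\}+o(1/\ell)$. Dominated convergence proves (ii).

For (iii), the covariance matrix of $(Y_1,\dots,Y_b)$ is $\sigma_\ell^2I+E$. Here $E$ has zero diagonal, and its absolute row sums are at most $\ell^{-1}\sum_k|kr(k)|$. With $\Pi_b$ the centering matrix of order $b$, it follows that $\operatorname{tr}(\Pi_bE)=O(1/\ell)$ and $\|E\|^2=O(b/\ell^2)$. The Gaussian part of the NBB variance is therefore

$$\frac2{b^2}\|\Pi_b(\sigma_\ell^2I+E)\Pi_b\|^2=\frac{2\sigma_\ell^4}b+O\Big(\frac1{b^2}+\frac1{b\ell^2}\Big)=\frac{2\sigma^4\ell-4\sigma^2G}n+o(1/n).$$

The last step uses $\sigma_\ell^2=\sigma^2-G/\ell+o(1/\ell)$ and $\ell^2=o(n)$.

As a quadratic form in $X_1,\dots,X_{b\ell}$, the NBB estimator has entries $(1-1/b)/(b\ell)$ within blocks and $-1/(b^2\ell)$ elsewhere. For any fixed configuration of four indices, the proportion of its translates lying within one block tends to one. By A.2, the cumulant part is again $K/n+o(1/n)$. Part (i) gives $n\operatorname{Var}(\hat\sigma^2_{\ell,SB})=2\sigma^4\ell-\sigma^4+K+o(1)$, and subtraction proves (3).

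Under the conditions of (iv), $|h_k-k/\ell|\le Ck^2/\ell^2$ for all $k$, and $\ell^2(h_k-k/\ell)\to-k(k-1)/2$ for fixed $k$. Since $w\sim2\ell$, (21) shows that the SB bias is

$$-\frac G\ell+\frac{G_2-G}{2\ell^2}-\frac{2\sigma^2\ell}n+o(\ell^{-2}).$$

The NBB bias is

$$\sigma_\ell^2-\frac{\sigma_{b\ell}^2}b-\sigma_n^2=-\frac G\ell-\frac{\sigma^2\ell}n+o(\ell^{-2}).$$

As $n/\ell^3\to\sigma^4/G^2$, the difference of the squared biases, multiplied by $n$, tends to $2\sigma^2G-\sigma^4(G_2-G)/G$. Adding the limit in (3) proves (iv). □

## REFERENCES

[1] Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* **59** 817–858.

[2] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

[3] Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* **14** 1171–1179.

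[4] Chien, C., Goldsman, D. and Melamed, B. (1997). Large-sample results for batch means. *Management Sci.* **43** 1288–1295.

[5] Deligiannidis, G. and Utev, S. (2013). Variance of partial sums of stationary sequences. *Ann. Probab.* **41** 3606–3616.

[6] Giraitis, L. and Koul, H. L. (2013). On asymptotic distributions of weighted sums of periodograms. *Bernoulli* **19** 2389–2413.

[7] Hosking, J. R. M. (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. *J. Econometrics* **73** 261–284.

[8] Kang, T., Kim, Y. M. and Im, J. (2021). A note on stationary bootstrap variance estimator under long-range dependence. *Statist. Probab. Lett.* **169** 108971.

[9] Kiefer, N. M. and Vogelsang, T. J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. *Econometric Theory* **21** 1130–1164.

[10] Kim, Y. M. and Nordman, D. J. (2011). Properties of a block bootstrap under long-range dependence. *Sankhyā A* **73** 79–109.

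[11] Lahiri, S. N. (1999). Theoretical comparisons of block bootstrap methods. *Ann. Statist.* **27** 386–404.

[12] Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. *Econometric Theory* **26** 1218–1245.

[13] Nordman, D. J. (2009). A note on the stationary bootstrap's variance. *Ann. Statist.* **37** 359–370.

[14] Politis, D. N. and Romano, J. P. (1994). The stationary bootstrap. *J. Amer. Statist. Assoc.* **89** 1303–1313.

[15] Velasco, C. and Robinson, P. M. (2001). Edgeworth expansions for spectral density estimates and studentized sample mean. *Econometric Theory* **17** 497–539.

[16] Zhang, Q., Lahiri, S. N. and Nordman, D. J. (2022). On optimal block resampling for Gaussian-subordinated long-range dependent processes. *Ann. Statist.* **50** 3619–3646.
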